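\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\kfed}{$k$-FED\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{One Lemma, Three Subspaces:\\ A Short Proof for One-Shot Federated Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the recovery theorem of Dennis, Li and
Smith for \kfed, their one-shot federated clustering method. The known proof
reduces the theorem to the Awasthi--Sheffet analysis of centralized $k$-means,
which holds most of the difficulty. We replace that analysis by one elementary
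lemma, applied to three subspaces. The algorithm and the separation constants
are unchanged, and we obtain both approximate and exact recovery. The number of
misclassified points improves from $O(n/c^2)$ to $7n/(c^2k')$, where $c$ is the
separation constant and $k'$ is the largest number of clusters on a device. The
published statement omits a condition on cluster sizes that its proof uses. We
state this condition and show that the theorem is false without it.
\end{abstract}

\section{Introduction}

In federated clustering, the data are spread over many devices, and a server
must group them into $k$ clusters with little communication. The method \kfed
of \citet{dls} uses a single round. Every device clusters its own points by a
spectrally initialized version of Lloyd's method \citep{lloyd} and sends the
resulting centers to the server, which groups them by a farthest-point rule.

The main theorem of \citet{dls} says that this recovers a target clustering
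whose means are far enough apart. The separation needed depends on the number
$k'$ of clusters per device, rather than on $k$, and it is smaller for clusters
that never share a device. All but an $O(1/c^2)$ fraction of the points are
classified correctly, and under a proximity condition all of them are.

The proof in \citet{dls} has six lemmas, and it quotes the guarantee of
\citet{as} for everything that happens on a device. That guarantee is in turn
proved by separate arguments for the successive stages of the local algorithm.
We show that, after the standard initialization, one estimate covers every
stage. If each misplaced point has a large noise component in a common
low-dimensional subspace, then few points are misplaced and they barely move the
means. Applied to the top singular subspace, this makes the centers accurate.
Applied to the span of the centers, it keeps them accurate. Applied to the span
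of their errors, it gives exact recovery.

\medskip\noindent\textbf{Contributions.}
We prove the recovery theorem for \kfed, including the analysis of the local
algorithm, in about two pages (Appendix~\ref{app:proofs}). The only outside
result used is that the truncated singular value decomposition is a best
low-rank approximation. The proof saves a factor $k'$ in the error bound and a
factor $\sqrt{k'}$ in the separation needed by the server. We also identify a
size condition that the original proof uses but the original statement leaves
out, and show that neither half of it can be dropped
(Section~\ref{sec:examples}).

\section{Background and Related Work}

\textbf{Centralized Clustering.}
The closest earlier arguments are those of \citet{kk} and \citet{as}. Kumar and
Kannan introduced the deterministic spectral-norm framework and the proximity
condition. We use three of their ideas: alternating between the number of
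misplaced points and the error of the centers, counting such points after a
low-dimensional projection, and halving the error under proximity (their
Theorems~5.4 and~5.5). Their theorem needs a proximity margin $\Omega(k)$ times
the one assumed here. Awasthi and Sheffet weakened the margin and the separation,
and added the trimming step of Algorithm~\ref{alg:local}. Both papers count the
misplaced points for each pair of clusters and then add up the resulting shifts
of the means. We bound the count and the shift together by one sum of squares,
with no division into pairs of clusters or into good and bad points. Our
treatment of the initial centers is the standard one \citep{mcsherry,kv,kk}.

\medskip\noindent\textbf{Other Analyses of Lloyd's Method.}
\citet{tm} study the method without the spectral projection. \citet{lz} and
\citet{gz} obtain sharp error rates for sub-Gaussian and Gaussian mixtures. We
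charge each misplaced point the squared distance between the two means involved.
This is the loss function of \citet{gz}, and our expansion~\eqref{eq:expand} is a
deterministic counterpart of their error decomposition.

\medskip\noindent\textbf{Federated Clustering.}
The algorithm, the theorem and the division of the proof into a device part and
a server part are due to \citet{dls}. The server uses the farthest-point
traversal of \citet{gonzalez}, and our argument for it is a condensed form of
the one in \citet{dls}. Later federated guarantees, such as that of \citet{sls},
also build on \citet{as}. We know of no earlier proof of the \kfed theorem that
avoids this dependence.

\section{\kfed: Preliminaries and Main Results}

Section~\ref{sec:central} states what we need about a single data set, and
Section~\ref{sec:fed} states the federated theorem. Both are proved in
Appendix~\ref{app:proofs}.

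\subsection{Centralized $k$-means}\label{sec:central}

\textbf{Notation.}
The data points are the rows $A_i$ of $A\in\R^{n\times d}$, and $\mu(S)$ is the
mean of the rows indexed by $S$. We write $\nm{\cdot}$ for the Euclidean norm of
a vector and the spectral norm of a matrix, and $\nm{\cdot}_F$ for the Frobenius
norm. A \emph{target clustering} is a partition $T_1,\dots,T_k$ of the indices
into non-empty sets with distinct means $\mu_r=\mu(T_r)$. (Distinctness follows
from the separation assumptions below unless their right sides vanish.) Let
$n_r=|T_r|$, let $C$ have rows $C_i=\mu_r$ for $i\in T_r$, and put
\[
  \delta_r=\frac{\nm{A-C}}{\sqrt{n_r}}.
\]

\begin{algo}[Local $k$-means; \citealp{as}]\label{alg:local}\leavevmode
\begin{enumerate}
\item \emph{Initialization.} Project the rows of $A$ onto the span of its top
$k$ right singular vectors, giving $\hat A$. Compute centers $\nu_1,\dots,\nu_k$
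whose $k$-means cost on $\hat A$ is at most $10$ times the optimum.
\item \emph{Trimming.} Let
$U_r=\{i:\ 3\nm{\hat A_i-\nu_r}\le\nm{\hat A_i-\nu_s}\text{ for all }s\ne r\}$
and $\theta_r=\mu(U_r)$.
\item \emph{Lloyd steps.} Let $U_r$ index the points $A_i$ whose nearest center
is $\theta_r$, with ties broken arbitrarily, and reset $\theta_r=\mu(U_r)$.
Repeat until a step leaves the centers unchanged. Return the sets $U_r$ and the
centers $\theta_r$.
\end{enumerate}
\end{algo}

\begin{definition}[Proximity]\label{def:prox}
A point $A_i$ with $i\in T_s$ satisfies the \emph{proximity condition} if
$\nm{\bar A_i-\mu_r}-\nm{\bar A_i-\mu_s}\ge\delta_r+\delta_s$ for each $r\neq s$,
where $\bar A_i$ is the projection of $A_i$ onto the line through $\mu_r$ and
$\mu_s$.
\end{definition}

\begin{lemma}[Local guarantee]\label{lem:local}
Let $b\ge99$, and suppose that $\nm{\mu_r-\mu_s}\ge bk(\delta_r+\delta_s)$ for
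all $r\ne s$. Then Algorithm~\ref{alg:local} terminates, and after relabeling
its output satisfies
\[
  \nm{\theta_r-\mu_r}\le\frac{\delta_r}{4}
  \qquad\text{and}\qquad
  |U_r\triangle T_r|\le\frac{25\,n_r}{4b^2k}
  \qquad\text{for every }r.
\]
If every point satisfies the proximity condition, then $U_r=T_r$ for every $r$.
\end{lemma}

The separation here is linear in $k$, whereas \citet{as} work with $\sqrt k$.
The federated theorem loses nothing by this, because its own hypothesis is
linear in $k'$. The original proof spends a factor $2\sqrt{k'}$ in comparing the
noise on a device with $\nm{A-C}$, and \eqref{eq:variance} below shows that this
factor can be replaced by $1$.

\subsection{\kfed: Method and Main Result}\label{sec:fed}

\textbf{Notation.}
Now the rows of $A$ are divided among devices. Device $z$ holds a matrix
$A^{(z)}$ with $n^{(z)}$ rows, and $T_r^{(z)}$ is the part of $T_r$ that lies on
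it. The non-empty parts form its \emph{local problem}. There are $k^{(z)}$ of
them, with sizes $n_r^{(z)}$, means $\mu_r^{(z)}$ and matrix of means $C^{(z)}$.
As in \citet{dls}, each device knows $k^{(z)}$, and
\[
  k'=\max_z k^{(z)},\qquad
  \Delta_r=k'\,\frac{\nm{A-C}}{\sqrt{n_r}},\qquad
  \lambda=\sqrt{k'}\,\frac{\nm{A-C}}{\sqrt{n_{\min}}}.
\]
They define $n_{\min}=\min_z n^{(z)}$. The theorem below holds equally if
$n_{\min}$ is taken to be $\min_r n_r$.

\begin{algo}[\kfed; \citealp{dls}]\leavevmode
\begin{enumerate}
\item Each device $z$ runs Algorithm~\ref{alg:local} on $A^{(z)}$ with $k^{(z)}$
centers and sends these centers to the server.
\item The server lets $M$ be the set of centers of an arbitrary device. While
$|M|<k$, it adds to $M$ a received center that is farthest from $M$.
\item Each received center, together with the points of its local cluster, is
assigned to the nearest member of $M$. The resulting $k$ groups of points are
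the output.
\end{enumerate}
\end{algo}

\begin{definition}[Active and inactive pairs]
Two target clusters form an \emph{active} pair if some device holds points of
both, and an \emph{inactive} pair otherwise.
\end{definition}

\begin{theorem}[Main theorem]\label{thm:main}
Let $c\ge100$, and let $m_0>1$ satisfy $n_r^{(z)}\ge n_r/m_0$ for every
non-empty $T_r^{(z)}$. Suppose that
\begin{align}
  \nm{\mu_r-\mu_s}&\ge c\sqrt{m_0}\,(\Delta_r+\Delta_s)
    &&\text{for every active pair,}\label{eq:active}\\
  \nm{\mu_r-\mu_s}&\ge 10\sqrt{m_0}\,\lambda
    &&\text{for every inactive pair,}\label{eq:inactive}
\end{align}
and that
\begin{equation}\label{eq:size}
  \frac{4}{c^2k'}\,\max_r n_r\ \le\ n_{\min}\ \le\ \min_r n_r.
\end{equation}
Then, up to a permutation of the labels, \kfed misclassifies at most
$7n/(c^2k')$ points. If every point satisfies the proximity condition for the
local problem on its device, then no point is misclassified.

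Both conclusions remain true if \eqref{eq:inactive} and \eqref{eq:size} are
replaced by the weaker assumption
\begin{equation}\label{eq:server}
  \nm{\mu_r-\mu_s}>5\sqrt{m_0}\,\frac{\nm{A-C}}{\sqrt{\min_j n_j}}
  \qquad\text{for all }r\ne s.
\end{equation}
\end{theorem}

Condition~\eqref{eq:size} is absent from the statement in \citet{dls}, but their
proof uses both halves. The left half is a hypothesis of their lemma on the
choice of $M$, written there as $n_{\min}\ge 4n_{\max}/(c^2k')$. The right half
is used when they bound $\sqrt{k'}\nm{A-C}/\sqrt{n_r}$ by $\lambda$. Thus
Theorem~\ref{thm:main} assumes nothing beyond what their proof does.

\section{Examples: The Size Condition}\label{sec:examples}

Deleting either half of \eqref{eq:size} makes both conclusions of the theorem
false. Fix $c\ge100$, put $R=8c$, and let $L\ge64c^2$ be an integer. On the real
line, let $T_1$ consist of the points $-1$ and $1$, let $T_2$ be $L$ copies of
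$R$, and let $T_3$ be $L$ copies of $R+1$. Then $\nm{A-C}=\sqrt2$.

Both placements below have $k'=m_0=2$. The right side of \eqref{eq:active} is
then $4c(n_r^{-1/2}+n_s^{-1/2})$, so all three pairs satisfy it. The right side
of \eqref{eq:inactive} is $20\sqrt{2/n_{\min}}$. Every local cluster sits at a
single location, so the proximity condition holds on each device and the server
receives $-1$, $1$, $R$ and $R+1$.

\medskip\noindent\textbf{Without the left half.}
Let three devices hold $\{-1\}$, $\{1\}$ and $T_2\cup T_3$. The inactive pairs
are at distance at least $R$. So \eqref{eq:inactive} and the right half of
\eqref{eq:size} hold under either meaning of $n_{\min}$. Starting from the first
device, the server builds $M=\{-1,R+1,1\}$.

\medskip\noindent\textbf{Without the right half.}
Let two devices hold $\{-1\}\cup T_2$ and $\{1\}\cup T_3$, so that
$n_{\min}=\min_z n^{(z)}=L+1$. Then \eqref{eq:inactive} and the left half of
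\eqref{eq:size} hold. From either starting device, $M$ ends up containing both
$-1$ and $1$.

\medskip
In both cases $T_2$ and $T_3$ are merged, and at least $L$ of the $2L+2$ points
are misclassified.

\section{Conclusion}

The recovery theorem for \kfed does not need the full centralized theory on
which it was built. Passing to a device does not increase the spectral norm of
the noise. With the separation that this preserves, one estimate handles the
trimming step, the Lloyd steps and exact recovery. The size condition enters
only at the server, whose farthest-point rule compares all clusters on a common
scale.

\appendix
\section{Proofs}\label{app:proofs}

We use two facts from linear algebra. Every matrix $X$ satisfies
$\nm{X}_F^2\le\operatorname{rank}(X)\nm{X}^2$, and $\nm{A-\hat A}\le\nm{A-X}$
for every $X$ of rank at most $k$ \citep{mirsky}. The argument has three parts:
\begin{enumerate}
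\item We bound the effect of one assignment step (Lemma~\ref{lem:step}).
\item We apply this bound to three subspaces, which proves
Lemma~\ref{lem:local}.
\item We check that each device meets the hypothesis of Lemma~\ref{lem:local}
and that the server groups the centers correctly, which proves
Theorem~\ref{thm:main}.
\end{enumerate}

\subsection{Proving Lemma~\ref{lem:local} (Local Guarantee)}

Write $E=A-C$ and $D_{rs}=\nm{\mu_r-\mu_s}$. The case $k=1$ is trivial. If
$E=0$, then $\hat A=A$ and the optimal cost is zero, so the $\nu_r$ are the
target means and every step returns the target. We therefore assume $k\ge2$ and
$E\ne0$. Throughout this subsection,
\[
  D_{rs}\ge bk(\delta_r+\delta_s)\ge198(\delta_r+\delta_s)>0
  \qquad\text{for }r\neq s.
\]

The trimming step and the Lloyd steps have a common form: $U_r$ is the set of
points at which $r$ \emph{beats} every other index. In the trimming step, $r$
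beats $s$ at $i$ if $3\nm{\hat A_i-\nu_r}\le\nm{\hat A_i-\nu_s}$. In a Lloyd
step, $r$ beats $s$ at $i$ if $A_i$ is nearer to $\theta_r$ than to $\theta_s$,
or if $r$ wins the tie. Two indices never beat each other at the same point.
(For trimming this uses that the $\nu_r$ are distinct, which is shown below.)

\begin{lemma}[One step]\label{lem:step}
Consider a step of this form. Let $\Pi$ be an orthogonal projection of rank at
most $k$, and let $0\le t\le8$. Suppose that
\begin{equation}\label{eq:witness}
  D_{rs}\le t\,\nm{\Pi E_i}
  \quad\text{whenever $i\in T_s$, $r\ne s$, and $s$ does not beat $r$ at $i$.}
\end{equation}
Then for every $r$ the set $U_r$ is non-empty, and
\[
  |U_r\triangle T_r|\le\frac{t^2n_r}{b^2k},
  \qquad
  \nm{\mu(U_r)-\mu_r}\le\frac{t}{10}\,\delta_r .
\]
\end{lemma}

\begin{proof}
Fix $r$, and put $B=U_r\triangle T_r$ and $w_i=t\nm{\Pi E_i}$. Since $E\Pi$ has
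rank at most $k$,
\[
  \sum_i w_i^2\le t^2k\nm{E}^2=t^2k\,n_r\delta_r^2 .
\]
If $i\in T_r\setminus U_r$, then $r$ fails to beat some $s$, so $w_i\ge D_{rs}$.
If $i\in U_r\cap T_s$ with $s\ne r$, then $s$ does not beat $r$, so
$w_i\ge D_{rs}=\nm{C_i-\mu_r}$. Thus $w_i\ge bk\delta_r$ on $B$, and
\[
  |B|\le\frac{\sum_i w_i^2}{(bk\delta_r)^2}\le\frac{t^2n_r}{b^2k},
  \qquad
  \sum_{i\in B}w_i\le\frac{\sum_i w_i^2}{bk\delta_r}\le\frac{t^2}{b}\,n_r\delta_r .
\]
In particular $|U_r|\ge n_r-|B|\ge\frac{10}{11}n_r$. The rows of $E$ sum to zero
over $T_r$, so
\[
  |U_r|\,\bigl(\mu(U_r)-\mu_r\bigr)
  =\sum_{i\in U_r\setminus T_r}(C_i-\mu_r)
   +E^{\top}(\mathbf 1_{U_r}-\mathbf 1_{T_r}).
\]
The norm of the right side is at most
\[
  \sum_{i\in B}w_i+\nm{E}\sqrt{|B|}
  \le\frac{t^2+t}{b}\,n_r\delta_r
  \le\frac{t}{11}\,n_r\delta_r .
\]
Dividing by $|U_r|$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
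\textbf{Initialization.}
The matrix $\hat A-C$ has rank at most $2k$ and spectral norm at most
$\nm{\hat A-A}+\nm{E}\le2\nm{E}$. Hence
$\nm{\hat A-C}_F\le2\sqrt{2k}\,\nm{E}\le2k\nm{E}$. Let row $i$ of $V$ be the
center $\nu_j$ nearest to $\hat A_i$. The approximation guarantee gives
$\nm{\hat A-V}_F^2\le10\nm{\hat A-C}_F^2$, so
\[
  \nm{V-C}_F\le(1+\sqrt{10})\,2k\nm{E}\le9k\nm{E}.
\]
Averaging over the rows in $T_r$, some center lies within $9k\delta_r$ of
$\mu_r$. These $k$ balls are disjoint, because
$9k(\delta_r+\delta_s)\le D_{rs}/11$. So the centers are distinct, and we can
label them so that $\nm{\nu_r-\mu_r}\le9k\delta_r$.

\medskip\noindent\textbf{A triangle inequality.}
In each step, write $\theta_r$ for the incoming centers (so $\theta_r=\nu_r$ in
the trimming step) and put $e_r=\theta_r-\mu_r$. Suppose that an orthogonal
projection $\Pi$ fixes these centers, and that $i\in T_s$ satisfies
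$\nm{\Pi A_i-\theta_r}\le\kappa\nm{\Pi A_i-\theta_s}$. Then
$\nm{\theta_r-\theta_s}\le(1+\kappa)\nm{\Pi A_i-\theta_s}$ and
$\Pi A_i-\theta_s=\Pi(E_i-e_s)$. Therefore
\begin{equation}\label{eq:triangle}
  D_{rs}\le(1+\kappa)\nm{\Pi E_i}+(2+\kappa)\bigl(\nm{e_r}+\nm{e_s}\bigr).
\end{equation}
We now verify \eqref{eq:witness} three times. Each time, $i\in T_s$ is a point
at which $s$ does not beat $r$.

\medskip\noindent\textbf{Trimming: the top singular subspace.}
Let $\Pi$ project onto this subspace, in which the $\nu_r$ were
computed.\footnote{Centers outside the subspace may also be allowed. We have
$\hat A_i-\nu_s=\Pi E_i-e_s-(\mu_s-\Pi\mu_s)$, and
$\mu_s-\Pi\mu_s=(A-\hat A)^{\top}\mathbf 1_{T_s}/n_s$ has norm at most
$\delta_s$. This adds $4\delta_s\le\frac{2}{99}D_{rs}$ to the right side of
\eqref{eq:triangle}. Since $\frac5{11}+\frac2{99}<\frac12$, the value $t=8$
still works.}
Then \eqref{eq:triangle} applies with $\kappa=3$ and gives
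$D_{rs}\le4\nm{\Pi E_i}+\frac5{11}D_{rs}$. So \eqref{eq:witness} holds with
$t=8$. By Lemma~\ref{lem:step}, each new center is within $\delta_r$ of $\mu_r$.

\medskip\noindent\textbf{Lloyd steps: the span of the centers.}
Suppose that $\nm{e_j}\le\delta_j$ for all $j$, and let $\Pi$ project onto the
span of $\theta_1,\dots,\theta_k$. Replacing $A_i$ by $\Pi A_i$ lowers its
squared distance to every center by the same amount. So \eqref{eq:triangle}
applies with $\kappa=1$ and gives $D_{rs}\le2\nm{\Pi E_i}+\frac3{198}D_{rs}$.
Hence \eqref{eq:witness} holds with $t=5/2$, and Lemma~\ref{lem:step} gives
\[
  \nm{\mu(U_r)-\mu_r}\le\frac{\delta_r}{4},
  \qquad
  |U_r\triangle T_r|\le\frac{25\,n_r}{4b^2k}.
\]
By induction these bounds hold after every Lloyd step. The algorithm terminates,
since a step that moves a center strictly lowers the $k$-means cost and there
are finitely many partitions.

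\medskip\noindent\textbf{Exact recovery: the span of the errors.}
Assume the proximity condition, and consider the last Lloyd step. It leaves the
centers unchanged, so $\eps:=\max_j\nm{e_j}/\delta_j\le1/4$. Let $\Pi$ project
onto the span of $e_1,\dots,e_k$, and put $\gamma=\delta_r+\delta_s$. By
Pythagoras' theorem,
\[
  \nm{A_i-\mu_r}^2-\nm{A_i-\mu_s}^2
  =\nm{\bar A_i-\mu_r}^2-\nm{\bar A_i-\mu_s}^2\ge\gamma D_{rs},
\]
because the two distances from $\bar A_i$ differ by at least $\gamma$ and sum to
at least $D_{rs}$. Since $s$ does not beat $r$,
\begin{align}
  0&\ge\nm{A_i-\theta_r}^2-\nm{A_i-\theta_s}^2\notag\\
   &=\nm{A_i-\mu_r}^2-\nm{A_i-\mu_s}^2
     -2\ip{E_i}{e_r-e_s}-2\ip{\mu_s-\mu_r}{e_r}
     +\nm{e_r}^2-\nm{e_s}^2\label{eq:expand}\\
   &\ge\gamma D_{rs}-2\eps\gamma\nm{\Pi E_i}-2\eps\gamma D_{rs}
     -\eps^2\gamma^2.\notag
\end{align}
Divide by $\gamma$ and use $\eps\le1/4$ and $\gamma\le D_{rs}$. This gives
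$\frac7{16}D_{rs}\le2\eps\nm{\Pi E_i}$, so \eqref{eq:witness} holds with
$t=5\eps$. As $\mu(U_r)=\theta_r$, the second bound of Lemma~\ref{lem:step}
yields $\eps\le\eps/2$. Thus $t=0$, and its first bound yields $U_r=T_r$ for
every $r$.
\end{proof}

\subsection{Proving Theorem~\ref{thm:main} (Main Theorem)}

\begin{proof}
Put $\rho_r=\sqrt{m_0}\,\nm{A-C}/\sqrt{n_r}$ and $\rho=\max_r\rho_r$. Then
\eqref{eq:active} reads $\nm{\mu_r-\mu_s}\ge ck'(\rho_r+\rho_s)$, and
\eqref{eq:server} reads $\nm{\mu_r-\mu_s}>5\rho$.

We first check that \eqref{eq:active}--\eqref{eq:size} imply \eqref{eq:server}.
This is clear if $\rho=0$, since the means are distinct. Otherwise,
\eqref{eq:size} gives $\sqrt{m_0}\lambda\ge\rho$ and
$\rho_r\ge2\rho/(c\sqrt{k'})$ for all $r$. So inactive pairs are at distance at
least $10\rho$. Active pairs exist only if $k'\ge2$, and they are at distance at
least $4\sqrt{k'}\rho>5\rho$. From now on we use only \eqref{eq:active} and
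\eqref{eq:server}.

\medskip\noindent\textbf{The devices.}
Fix a device $z$, and let $r,s$ range over the clusters present on it. For every
unit vector $v$, centering each local cluster at its own mean gives
\begin{equation}\label{eq:variance}
  \nm{A-C}^2\ge\sum_r\sum_{i\in T_r^{(z)}}\ip{A_i-\mu_r}{v}^2
  =\nm{(A^{(z)}-C^{(z)})v}^2+\sum_r n_r^{(z)}\ip{\mu_r^{(z)}-\mu_r}{v}^2 .
\end{equation}
Each term on the right is thus at most $\nm{A-C}^2$. Since
$n_r^{(z)}\ge n_r/m_0$, it follows that
\[
  \delta_r^{(z)}:=\frac{\nm{A^{(z)}-C^{(z)}}}{\sqrt{n_r^{(z)}}}\le\rho_r
  \qquad\text{and}\qquad
  \nm{\mu_r^{(z)}-\mu_r}\le\rho_r .
\]
Any two clusters on the device form an active pair, so
\[
  \nm{\mu_r^{(z)}-\mu_s^{(z)}}
  \ge\Bigl(1-\frac1c\Bigr)\nm{\mu_r-\mu_s}
  \ge(c-1)k'\bigl(\delta_r^{(z)}+\delta_s^{(z)}\bigr).
\]
Hence the local means are distinct, and Lemma~\ref{lem:local} applies to the
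local problem with $b=(c-1)k'/k^{(z)}\ge99$. It labels the device's centers, one
for each cluster present, so that
\[
  \nm{\theta_r^{(z)}-\mu_r}\le\tfrac14\delta_r^{(z)}+\rho_r\le\tfrac54\rho .
\]
The number of points attached to a center with the wrong label is at most
\[
  \frac{25\,n^{(z)}}{4b^2k^{(z)}}
  \le\frac{25\,n^{(z)}}{4(c-1)^2k'}
  \le\frac{7\,n^{(z)}}{c^2k'},
\]
and it is zero under the local proximity condition.

\medskip\noindent\textbf{The server.}
Two received centers with the same label are at distance at most $\frac52\rho$.
By \eqref{eq:server}, two with different labels are at distance more than
$\frac52\rho$. The set $M$ starts with distinct labels. While $|M|<k$, some
received center has a label missing from $M$, and such centers are exactly those
at distance more than $\frac52\rho$ from $M$. So each addition brings a new
label, and $M$ ends with one center of each label. Every received center is then
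assigned to the member of $M$ with its own label. The server therefore adds no
errors, and summing the bounds for the devices proves both conclusions.
\end{proof}

\end{document}
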